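# A Simpler Convergence Proof of newGLMNET for L1-regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan et al. (2012) proposed newGLMNET, a Newton-type method for L1-regularized logistic regression and L2-loss SVM. For exactly solved sub-problems, they showed that line search terminates, that every limit point is optimal, and that convergence is linear if the loss is strictly convex. Their proof rests on a general theory of coordinate gradient descent and on an error bound. Later proofs are shorter, but still use separate devices for the three statements.

In this paper, we obtain all three statements by evaluating one inequality at two points. The proof is self-contained and covers both losses and all line search parameters. When a positive multiple of the identity is added to the Hessian, the same inequality gives linear convergence without strict convexity. It then also covers shrinking and, under the line search used in practice, sub-problems solved by a bounded number of coordinate descent cycles.

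**Keywords:** L1 regularization, proximal Newton methods, linear convergence, logistic regression, support vector machines

## 1. Introduction

A standard way to obtain a sparse linear classifier is to penalize the 1-norm of its weights. For training data $x_i\in\mathbf R^n$, $y_i\in\{-1,+1\}$, $i=1,\dots,l$, and a parameter $C>0$, the problem is

$$
\min_w\quad f(w)\equiv\|w\|_1+L(w),\qquad L(w)\equiv C\sum_{i=1}^l\xi(y_iw^Tx_i). \tag{1}
$$

Logistic regression and L2-loss support vector machines (SVM) correspond to

$$
\xi(t)=\log(1+e^{-t})\qquad\text{and}\qquad \xi(t)=\max(0,1-t)^2. \tag{2}
$$

Yuan et al. (2012) developed newGLMNET for (1) by modifying GLMNET (Friedman et al., 2010). To prove convergence, they verify the hypotheses of theorems by Tseng and Yun (2009), so most of the argument lies in that earlier work. Such methods have since been analyzed by, among others, Lee et al. (2014), Bonettini et al. (2016), Salzo (2017), Peng et al. (2018), and Lee and Wright (2019). The last two give the simplest complete route to the theorem of Yuan et al. that we know.

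We show that a shorter route exists. The optimality condition of the Newton sub-problem gives a lower bound of $f$ on the whole space. At the current iterate, the bound shows that line search succeeds. At an optimal solution, it gives both asymptotic and linear convergence. The tools are classical, and our contribution is to show that this one bound suffices.

Section 2 states the algorithm and the theorem, and reviews existing proofs. Section 3 contains the whole new proof. In Section 4, we apply the bound to losses that are not strictly convex and to implementation issues, with proofs in the appendices. Section 5 concludes. No proof in this paper depends on a cited convergence result.

## 2. newGLMNET and Its Existing Analysis

We first describe the method and then discuss how its convergence has been proved. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathcal I$ is the identity matrix.

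### 2.1 newGLMNET

Let $X$ be the matrix with rows $x_i^T$, and write

$$
\nabla^2L(w)=CX^TD(w)X,\qquad D(w)\equiv\operatorname{diag}\big(\xi''(y_iw^Tx_i)\big). \tag{3}
$$

For the L2 loss, this is the generalized Hessian given by $\xi''(t)=2$ for $t<1$ and $\xi''(t)=0$ for $t\ge1$.

We omit the index $k$ when discussing a single iteration. At $w=w^k$, newGLMNET sets $H\equiv\nabla^2L(w)+\nu\mathcal I$ for a fixed $\nu\ge 0$ and finds a direction by solving

$$
\min_d\quad q(d)\equiv\nabla L(w)^Td+\tfrac12d^THd+\|w+d\|_1-\|w\|_1. \tag{4}
$$

Denote the predicted decrease by

$$
\delta\equiv\|w\|_1-\|w+d\|_1-\nabla L(w)^Td. \tag{5}
$$

The next iterate is $w^{k+1}=w+\lambda d$, where $\lambda$ is the first of $1,\beta,\beta^2,\dots$ to satisfy

$$
f(w+\lambda d)-f(w)\le-\sigma\lambda\,(\delta-\gamma\,d^THd). \tag{6}
$$

The initial point $w^1$ and the parameters $\beta,\sigma\in(0,1)$ and $\gamma\in[0,1)$ are arbitrary.

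The following theorem contains the results of Appendices A–C of Yuan et al. (2012), together with the variant $\nu=0$ in their Section 4. We write $f^*$ for the optimal value of (1).

**Theorem 1.** *Consider either loss in (2). Assume that (4) is solved exactly, and that either $\nu>0$, or $\nu=0$ and $L$ is strictly convex.*

*(a) Line search terminates at every iteration, and the step sizes are bounded away from zero.*

*(b) The values $f(w^k)$ decrease to $f^*$, and every limit point of $\{w^k\}$ is optimal.*

*(c) If $L$ is strictly convex, there are $\rho\in(0,1)$ and an optimal solution $\bar w$ such that*

$$
f(w^{k+1})-f^*\le\rho\,\big(f(w^k)-f^*\big)\ \ \forall k\ge1,\qquad \|w^k-\bar w\|=O(\rho^{k/2}). \tag{7}
$$

### 2.2 Existing Proofs

The original proof of (c) introduces a second sub-problem, with $H=\mathcal I$. It bounds the distance to the optimum by the length of that sub-problem's solution. The theory of Tseng and Yun (2009) then transfers this error bound to the actual direction and converts distances into function values.

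Lee and Wright (2019) and Peng et al. (2018) avoid the second sub-problem. They first compare $q(d)$ with $q(td)$ to bound the step size. Next, in the manner of Nesterov (2013), they compare $q(d)$ with $q(t(w^*-w))$, where $w^*$ is optimal. This gives a family of recursions indexed by $t\in[0,1]$. A lemma on scalar sequences handles the convex case. A growth condition on $f$ and another choice of $t$ give the linear rate.

Other short proofs do not give Theorem 1. Salzo (2017, Section 1.2) points out a gap in the global convergence proof of Lee et al. (2014). The proximal-gradient analysis of Karimi et al. (2016) takes $H$ to be a multiple of $\mathcal I$. The main theorems of Karimireddy et al. (2018) use a prescribed step parameter and a stability assumption on the Hessian.

## 3. A Proof that Uses One Lower Bound

After collecting elementary properties of the loss, we derive the lower bound and evaluate it twice.

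### 3.1 Properties of the Loss

For both losses, $\xi'$ is an integral of $\xi''$, so Taylor's formula holds:

$$
L(w+u)=L(w)+\nabla L(w)^Tu+E(u),\qquad E(u)\equiv\int_0^1(1-t)\,u^T\nabla^2L(w+tu)\,u\,dt. \tag{8}
$$

Let $M\equiv2C\|X\|^2+\nu$. From $0\le\xi''\le2$, we have $0\le E(u)\le\frac M2\|u\|^2$.

The set $S\equiv\{w\mid\|w\|_1\le f(w^1)\}$ is compact and convex. Because $L\ge0$, it contains every $w$ with $f(w)\le f(w^1)$. Thus (1) has an optimal solution $w^*\in S$.

If $L$ is strictly convex, then $\nabla^2L\succeq m\mathcal I$ on $S$ for some $m>0$. To see this, suppose $v^T\nabla^2L(w)v=0$. For each $i$, either $x_i^Tv=0$ or $D_{ii}(w)=0$. The latter occurs only for the L2 loss with $y_iw^Tx_i\ge1$, and then the $i$th loss vanishes near $2w$. Hence $L(2w+tv)$ is constant for small $t$, which forces $v=0$. So the matrices $\nabla^2L(w)$, $w\in S$, are positive definite. They form a compact set (a finite one for the L2 loss), and the claim follows.

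Let $\mu\equiv\nu$ if $\nu>0$, and $\mu\equiv m$ otherwise. For $w\in S$,

$$
\mu\mathcal I\preceq H\preceq M\mathcal I, \tag{9}
$$

so (4) has a unique solution.

### 3.2 The Lower Bound

For any $d$, let $s$ be a subgradient of $\|\cdot\|_1$ at $w+d$, and define $g\equiv\nabla L(w)+s$. Adding (8) to the inequality $\|w+u\|_1\ge\|w+d\|_1+s^T(u-d)$ and using (5), we get

$$
\boxed{\,f(w+u)\ \ge\ f(w)-\delta+g^T(u-d)+E(u)\qquad\forall u.\,} \tag{10}
$$

The optimality condition of (4) says that $s$ can be chosen so that $g=-Hd$. We make this choice.

### 3.3 Line Search: Taking $u=0$

Assume $w=w^k\in S$, which is true for $k=1$. With $u=0$, (10) becomes

$$
d^THd\le\delta. \tag{11}
$$

By (9), it follows that

$$
\mu\|d\|^2\le\delta\qquad\text{and}\qquad\|g\|^2\le M\delta. \tag{12}
$$

For $\lambda\in[0,1]$, the convexity of $\|\cdot\|_1$, (8), and (12) give

$$
f(w+\lambda d)-f(w)\le-\lambda\delta+E(\lambda d)\le-\lambda\delta\Big(1-\frac{M\lambda}{2\mu}\Big). \tag{13}
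$$

Thus (6) holds whenever $\lambda\le\bar\lambda\equiv\min\{1,2\mu(1-\sigma)/M\}$, and line search stops with $\lambda\ge\beta\bar\lambda$. By (6) and (11),

$$
f(w^k)-f(w^{k+1})\ge c\,\delta,\qquad c\equiv\sigma\beta\bar\lambda(1-\gamma)\in(0,1). \tag{14}
$$

In particular $w^{k+1}\in S$, so (a) follows by induction.

### 3.4 Asymptotic and Linear Convergence: Taking $u=w^*-w$

With $u=w^*-w$, (10) becomes

$$
f(w)-f^*\le\delta+g^T(d-u)-E(u). \tag{15}
$$

Because $f\ge0$, (14) implies $\delta\to0$ as $k\to\infty$. Then $d\to0$ and $g\to0$ by (12). Since $u$ is bounded and $E\ge0$, (15) gives $f(w^k)\to f^*$. As $f$ is continuous, (b) follows.

If $L$ is strictly convex, then $E(u)\ge\frac m2\|u\|^2$, because the segment from $w$ to $w^*$ lies in $S$. Using $g^Td\le0$ and completing the square in (15), we obtain

$$
f(w)-f^*\le\delta+\frac{\|g\|^2}{2m}\le K\delta,\qquad K\equiv1+\frac M{2m}. \tag{16}
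$$

Together with (14), this gives the first part of (7) with $\rho=1-c/K$. Finally, by (12) and (14),

$$
\|w^{k+1}-w^k\|^2\le\frac{\delta}{\mu}\le\frac{f(w^k)-f^*}{c\mu}=O(\rho^k).
$$

Summing the step lengths shows that $w^k$ converges at the rate $O(\rho^{k/2})$, and the limit is optimal by (b). This completes the proof of Theorem 1. ∎

### 3.5 Comparison with Existing Proofs

Table 1 compares our proof with the shorter route in Section 2.2. Both need facts like those in Section 3.1, and both use the usual estimate (13). The saving is in the rest. We need no comparison along a segment, no auxiliary parameter $t$, no recursion to analyze, and no growth condition on $f$. Those papers also prove sublinear rates and allow general regularizers, but the table lists only the steps that lead to Theorem 1.

| Goal | Lee and Wright (2019); Peng et al. (2018) | This paper |
|---|---|---|
| Bound $d^THd$ by $\delta$ | Compare $q(d)$ with $q(td)$, then choose $t$ | Set $u=0$ in (10) |
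| Asymptotic convergence | Compare $q(d)$ with $q(t(w^*-w))$, then analyze a recursion | Set $u=w^*-w$ in (10) |
| Linear convergence | Use a growth condition on $f$, then choose $t$ by cases | Complete the square in the same inequality |

Table 1: Steps needed for Theorem 1.

The individual tools are not new. The subgradient inequality behind (10) is standard for proximal steps; see Beck and Teboulle (2009, Lemma 2.3) and Bonettini et al. (2016, proof of Proposition 3.1). With $H=\mathcal I$, it is Equation (44) of Yuan et al. (2012), who use it to estimate a distance. Letting both the slope and the error of an affine lower bound tend to zero is the usual argument for bundle methods (Hiriart-Urruty and Lemaréchal, 1993). Step (16) is the classical argument for gradient descent (Polyak, 1963; see also Karimi et al., 2016).

## 4. Using the Lower Bound in Other Settings

The results in this section are not needed for Theorem 1. They show that the short proof extends with little extra work.

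### 4.1 Losses that Are Not Strictly Convex

If $n>l$, then $L$ cannot be strictly convex. Linear convergence nevertheless holds.

**Theorem 2.** *Consider either loss in (2). If $\nu>0$ and (4) is solved exactly, then for any data, (7) holds for some $\rho\in(0,1)$ and some optimal $\bar w$.*

For logistic regression, this also follows by combining known error bounds (Tseng and Yun, 2009; Zhou and So, 2017), their equivalence to quadratic growth (Drusvyatskiy and Lewis, 2018), and Peng et al. (2018). Those error bounds rely on Hoffman's bound or related results on polyhedra. Our proof in Appendix A borrows from Luo and Tseng (1992) the idea of fixing an active set along a subsequence, but then needs only an eigenvalue estimate.

### 4.2 Shrinking and Inexact Sub-problem Solutions

In practice, newGLMNET restricts (4) to a working set $J$ and solves it approximately by coordinate descent (CD). We allow any $J$, changing with $k$, such that

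$$
w_j=0\quad\text{and}\quad|\nabla_jL(w)|\le1\qquad\forall j\notin J. \tag{17}
$$

**Theorem 3.** *Consider either loss in (2), and let $\nu>0$. Suppose that at every iteration $J$ satisfies (17) and $d_j=0$ for $j\notin J$. Assume that one of the following holds throughout.*

*(i) The direction $d$ exactly minimizes $q$ over the variables in $J$.*

*(ii) We have $\gamma=0$, and $d$ is obtained from $0$ by exact one-variable minimizations of $q$, in any order. Each $j\in J$ is visited at least once and at most $P$ times, where $P$ is independent of $k$.*

*Then (a), (b), and (7) hold, whether or not $L$ is strictly convex.*

The proof is in Appendix B. Case (ii) includes Algorithms 3 and 4 of Yuan et al. (2012) with their choice $\gamma=0$. Their outer shrinking rule implies (17), their first CD cycle visits all of $J$, and they run at most $P=1000$ cycles. Thus random permutations, inner shrinking, and the adaptive inner tolerance are all covered.

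Yuan et al. left convergence with inexact solutions as future work. Lee and Wright (2019) treat inexact solutions through a relative accuracy condition, which they ensure by a linear rate of the inner solver. Our argument needs no such rate.

### 4.3 Finite Termination and Quadratic Convergence

The supplement of Yuan et al. (2012) reports two further properties: finite termination and quadratic convergence. We prove them in Appendix C under a condition on the line search parameters, which their values $\sigma=0.01$ and $\gamma=0$ satisfy.

**Theorem 4.** *Consider the logistic loss in the setting of Theorem 1 or Theorem 3(i), and assume $\sigma(1-\gamma)<1/2$. Then $\lambda=1$ for all large $k$, and the minimum-norm subgradient of $f$ at $w^k$ tends to zero. Hence any positive stopping tolerance on its norm is reached. In the setting of Theorem 1 with $\nu=0$ and $L$ strictly convex, we further have $\|w^{k+1}-w^*\|=O(\|w^k-w^*\|^2)$.*

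## 5. Discussions and Conclusions

We have proved the convergence theorem of newGLMNET by evaluating the lower bound (10) at the current point and at an optimal point. The argument depends on the direction mainly through the two estimates in (12). This is why shrinking and inexact CD solutions need little additional work.

The analysis has limitations. The rate in Theorem 1 is explicit but pessimistic, because it uses only the extreme eigenvalues of $H$. The rates in Theorems 2 and 3 come from a subsequence argument, so they are not explicit and may depend on the run. Like the theorem of Yuan et al. (2012), our results concern problem (1), which has no unregularized bias term.

## Appendix A. Linear Convergence without Strict Convexity

We prove Theorem 2. By the argument following (16), it suffices to find $K\ge1$ such that $f(w)-f^*\le K\delta$ at every iteration. If $\delta=0$, then (12) and (15) give $f(w)=f^*$. So if no such $K$ exists, there is a subsequence on which $\delta>0$ and

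$$
\frac{f(w)-f^*}{\delta}\to\infty. \tag{18}
$$

Let $z\equiv w+d$. The vector $p\equiv\nabla L(z)+s$ is a subgradient of $f$ at $z$. Since $\nabla L$ is $M$-Lipschitz, (12) gives

$$
\|p\|\le\|g\|+M\|d\|=O(\sqrt\delta)\to0. \tag{19}
$$

Pass to a further subsequence on which $z$ converges to some $\bar z$ and $\operatorname{sgn}(z)\in\{-1,0,1\}^n$ is constant. For the L2 loss, also make $D(z)$ constant, which is possible because it takes finitely many values. Since $d\to0$, Theorem 1(b) shows that $\bar z$ is optimal.

Let $A$ be the common support of the points $z$, and let $X_A$ consist of the corresponding columns of $X$. The vector $e\equiv z-\bar z$ vanishes outside $A$. For $j\in A$, the value $s_j=\operatorname{sgn}(z_j)$ is constant, so (19) forces $s_j=-\nabla_jL(\bar z)$. Therefore,

$$
p_A=\nabla_AL(z)-\nabla_AL(\bar z)=Ge_A,\qquad G\equiv CX_A^T\Big(\int_0^1D(\bar z+te)\,dt\Big)X_A .
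$$

The matrix $G$ is positive semi-definite. Along the subsequence, its positive eigenvalues are at least some fixed $\theta>0$:

- For the logistic loss, the points $\bar z+te$ are bounded, so $G\succeq aX_A^TX_A$ for a fixed $a>0$. Both matrices have the same null space as $X_A$, which gives the claim.
- For the L2 loss, each $y_iz^Tx_i$ is either always below $1$ or always at least $1$. Its limit $y_i\bar z^Tx_i$ is then at most $1$ or at least $1$, respectively. Hence $D(\bar z+te)=D(z)$ for $0<t\le1$, and $G$ is constant.

Thus $G\preceq G^2/\theta$, and

$$
f(z)-f^*\le p^Te=e_A^TGe_A\le\frac{\|p_A\|^2}{\theta}=O(\delta).
$$

Taking $u=d$ in (10) gives $f(w)\le f(z)+\delta$. So $f(w)-f^*=O(\delta)$, contradicting (18). ∎

## Appendix B. Convergence with Shrinking and Coordinate Descent

We prove Theorem 3. Inequality (10) holds for any $d$ and any subgradient $s$ at $w+d$, so we only need to choose $s$ suitably. For $j\notin J$, take $s_j=-\nabla_jL(w)$. By (17), this is a subgradient of $|\cdot|$ at $w_j+d_j=0$, and it gives $g_j=0$.

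In case (i), optimality over $J$ lets us take $g_j=-(Hd)_j$ for $j\in J$. Then $-g^Td=d^THd$ and $\|g\|\le\|Hd\|$, so (11) and (12) hold as before.

In case (ii), let $\eta_1,\eta_2,\dots$ be the changes made by the successive CD steps. Along each coordinate, $q$ is $\nu$-strongly convex, so step $t$ reduces $q$ by at least $\nu\eta_t^2/2$. Since $q(0)=0$,

$$
\delta=-q(d)+\tfrac12d^THd\ge\frac\nu2\sum_t\eta_t^2+\frac\nu2\|d\|^2. \tag{20}
$$

Each entry of an inner iterate $d'$ is a sum of at most $P$ of the $\eta_t$, and different entries use different steps. The Cauchy–Schwarz inequality and (20) give

$$
\|d'\|^2\le P\sum_t\eta_t^2\le\frac{2P\delta}{\nu}.
$$

As is usual in analyses of cyclic methods (e.g., Bolte et al., 2014), we take each $s_j$ from the last update of its coordinate. For $j\in J$, let $d'$ be the inner iterate just after that update. Then $d'_j=d_j$, and one-variable optimality shows that

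$$
s_j\equiv-\nabla_jL(w)-(Hd')_j
$$

is a subgradient of $|\cdot|$ at $w_j+d_j$. Hence $|g_j|\le M\|d'\|$, and

$$
\|g\|^2\le\frac{2nPM^2}{\nu}\,\delta .
$$

With (20), this shows that (12) holds after we decrease $\mu$ to $\nu/2$ and increase $M$ to $2nPM^2/\nu$. These changes preserve the bounds in Section 3.1. Apart from giving (12), inequality (11) was used only for the $\gamma$ term in (14), and here $\gamma=0$.

In both cases, the proofs of (13), (14), and parts (a) and (b), as well as Appendix A, now apply unchanged. ∎

## Appendix C. Unit Step Size and Quadratic Convergence

We prove Theorem 4 by the standard local argument for proximal Newton methods (e.g., Lee et al., 2014). For the logistic loss, $\xi'''$ is bounded, so $\nabla^2L$ is Lipschitz continuous. With $\nabla^2L(w)\preceq H$, this gives $E(d)\le\frac12d^THd+O(\|d\|^3)$. By (11) and the first inequality in (13),

$$
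f(w+d)-f(w)+\sigma(\delta-\gamma d^THd)\le-\Big(\frac12-\sigma(1-\gamma)\Big)d^THd+O(\|d\|^3).
$$

Because $d^THd\ge\mu\|d\|^2$ and $d\to0$, the right-hand side is nonpositive for large $k$. Then $\lambda=1$ and $w^{k+1}=w+d$. By (19), $f$ has a subgradient at $w^{k+1}$ that tends to zero.

Now let $\nu=0$, let $k$ be large, and put $e\equiv w^{k+1}-w^*$. The vectors $-\nabla L(w)-Hd$ and $-\nabla L(w^*)$ are subgradients of $\|\cdot\|_1$ at $w^{k+1}$ and $w^*$, respectively. Adding the two subgradient inequalities gives

$$
\big(\nabla L(w^*)-\nabla L(w)-Hd\big)^Te\ge0.
$$

Substituting $d=e+(w^*-w)$ and $H=\nabla^2L(w)$, we obtain

$$
\mu\|e\|^2\le e^THe\le\big(\nabla L(w^*)-\nabla L(w)-\nabla^2L(w)(w^*-w)\big)^Te\le O(\|w-w^*\|^2)\,\|e\|.
$$

Hence $\|e\|=O(\|w-w^*\|^2)$. ∎
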